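\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym,booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\M{\mathcal{M}}
\def\dbar{\bar\partial}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]{\emph{#1.}}}
               {\hfill$\Box$\end{trivlist}}

\begin{document}
\title{Sharp Covering Estimates in Every Norm for Low Rank Compression and Least Squares Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of bits needed to store an approximation which depends polynomially on its parameters, as low rank matrices and tensors do. Our main result concerns the image of a polynomial map of degree $k$ and Jacobian rank $d$ in an arbitrary normed space. The part of the image in the unit ball can be covered by $(500k/\epsilon)^d$ balls of radius $\epsilon$. This estimate does not depend on the norm, the ambient dimension or the size of the parameters, and it is sharp apart from the number $500$. We also prove a version for parameters subject to polynomial constraints. The proof uses H\"ormander's estimate for the $\dbar$ equation in place of the usual slicing arguments. Two applications follow: compression of incomplete matrices and tensor networks with $\log_2(k/\epsilon)+10$ bits per degree of freedom in any norm, and the selection of pivotal rows in least squares problems.
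\end{abstract}

\section{Introduction}\label{sec1}

Low rank approximation is a standard tool for data compression, and its cost is usually reported as a number of parameters. What is actually stored is a number of bits. For a linear subspace of dimension $d$ the two counts agree in a strong sense. In every norm, a comparison of volumes shows that the unit ball of the subspace is covered by $(3/\epsilon)^d$ balls of radius $\epsilon$, so $\log_2(3/\epsilon)$ bits per parameter give accuracy $\epsilon$. Low rank matrices and tensors do not form a subspace, and for them the question is more delicate.

Let us recall one approach. For a matrix $A$ of size $m\times n$ and index sets $I,J$ with $\#(I)=\#(J)=r$, the cross approximation of $A$ is $A_{:,J}A_{I,J}^{-1}A_{I,:}$. It is determined by $r(m+n-r)$ entries of $A$. When $A_{I,J}$ has maximal volume, its error is controlled in the Chebyshev norm $\|A\|_C=\max_{i,j}|a_{ij}|$ (cf.\ \cite{GT01}). Allen, Lai and Shen \cite{ALS} propose it for image compression, because the stored entries remain integers whereas the factors of a singular value decomposition (SVD) would take more bits. They also use it to select pivotal rows in polynomial least squares problems. As the next cases to treat, they name matrices with missing values, structured matrices and tensors.

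In these cases it is not clear that the parameter count controls the number of bits. The usual argument first normalizes the parameters, by the SVD or by a submatrix of maximal volume, and then rounds them. See \cite{CP11,S98} for unitarily invariant norms, \cite{AK17} for entrywise approximation of inner products, and \cite{MN22} for tree tensor networks with bounded parameters. However, a bounded object need not have bounded parameters. The observed entries of
$$
\begin{bmatrix}\eta&1\\ 1& *\end{bmatrix},\qquad 0<\eta<1,
$$
are bounded by $1$, while the only rank one completion has the entry $1/\eta$. Similarly, bounded tensors of rank two can require arbitrarily large factors (cf.\ \cite{dSL08}).

What all these formats have in common is that they are images of polynomial maps. To state the known results, let $\|\cdot\|$ be a seminorm on $\R^N$. We allow seminorms in order to include missing values. We call $a_1,\dots,a_M$ an \emph{$\epsilon$-packing} if
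\begin{equation}\label{packing}
\|a_t\|\le 1\quad\hbox{and}\quad \|a_t-a_{t'}\|>\epsilon\quad\hbox{for all } t\ne t'.
\end{equation}
For $S\subset\R^N$, let $\M(S,\epsilon)$ be the largest size of an $\epsilon$-packing in $S$. Every $a\in S$ with $\|a\|\le1$ is within $\epsilon$ of a point of a maximal packing, so it can be stored to accuracy $\epsilon$ in $\lceil\log_2\M(S,\epsilon)\rceil$ bits. We use $\|\cdot\|_C$ for the maximum norm of vectors and tensors as well, and $|\cdot|$ for the Euclidean norm.

\begin{theorem}[cf.\ \cite{W68,ZK}]\label{known}
Let $F:\R^s\to\R^N$ be a polynomial map of degree at most $k$, and let $0<\epsilon\le1$. In the Euclidean norm and in the Chebyshev norm,
\begin{equation}\label{old}
\log \M(F(\R^s),\epsilon)\le s\log(1/\epsilon)+c\,s\log(2kN),
\end{equation}
where $c$ is an absolute constant.
\end{theorem}

The Chebyshev case follows from Warren's bound on sign patterns \cite{W68}. The Euclidean case is due to Zhang and Kileel \cite{ZK}, who improved the estimates of Yomdin and Comte \cite{YC04} and asked whether the dependence on $N$ can be reduced for varieties and semialgebraic sets. This dependence matters, since $N$ is exponential in the order of a tensor.

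In this paper we remove $N$ from (\ref{old}), and we do so for all norms at once. The resulting bound is $(500k/\epsilon)^d$, where $d\le s$ is the dimension of the image. Thus the volume bound for subspaces extends to every polynomial format, with $3$ replaced by $500k$. We know of no earlier estimate for general norms which is free of $N$, even for quadratic maps. The results are stated in Section~\ref{sec2} and proved in Section~\ref{sec3}. Section~\ref{sec4} shows that they are sharp, and Section~\ref{sec5} returns to compression and least squares.

\section{Improved covering bounds}\label{sec2}

Throughout the paper $k\ge1$ is an integer. The \emph{rank} of a polynomial map is the largest rank of its Jacobian matrix. It equals the dimension of the image, so redundant parameters are not counted. For example, the map $(U,V)\mapsto UV^\top$ with $U\in\R^{m\times r}$, $V\in\R^{n\times r}$ and $r\le\min\{m,n\}$ has degree $2$ and rank $r(m+n-r)$, the number of entries in a cross. Our main result is the following.

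\begin{theorem}\label{main}
Let $F:\R^s\to\R^N$ be a polynomial map of degree at most $k$ and rank at most $d$. For every seminorm on $\R^N$ and every $0<\epsilon\le1$,
\begin{equation}\label{new}
\M(F(\R^s),\epsilon)\le\Big(\frac{500\,k}{\epsilon}\Big)^{d}.
\end{equation}
\end{theorem}

No bound on the coefficients of $F$ or on its arguments is assumed. For all $k$, $d$ and $\epsilon$ there is a map for which the left-hand side is at least $(k/\epsilon)^d$; see Theorem~\ref{lower}.

To see the difference between (\ref{old}) and (\ref{new}), consider tensors of order $p$ and size $2\times\cdots\times2$, represented by a network of $p$ cores of bounded size on a planar grid. Here $s=O(p)$, $k=p$ and $N=2^p$. For a fixed accuracy, (\ref{old}) gives $O(p^2)$ bits, while (\ref{new}) gives $O(p\log p)$ bits in any norm.

Structured formats often impose equations on the parameters, such as orthonormality of the cores or prescribed zeros in the product. The next result covers them. Dimension here means the real dimension of a semialgebraic set (cf.\ \cite{BCR98}).

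\begin{theorem}\label{constrained}
Let $Z\subset\R^s$ be the common zero set of finitely many polynomials of degree at most $k$. Let $F:\R^s\to\R^N$ be a polynomial map of degree at most $k$ with $\dim F(Z)\le d$. For every seminorm on $\R^N$ and every $0<\epsilon\le1$,
\begin{equation}\label{new2}
\M(F(Z),\epsilon)\le(500\,k)^s\Big(\frac{1000\,k}{\epsilon}\Big)^{d}.
\end{equation}
\end{theorem}

An inequality $g\ge0$ can be written as $g=w^2$, and a division by $g$ as a multiplication by $w$ with $wg=1$. Hence Theorem~\ref{constrained} also applies to inequality constraints and to rational maps, at the cost of additional variables.

Let us describe the proof and the origin of its ingredients. We pass to complex parameters, where the points of a packing have disjoint neighborhoods $U_t$ of complicated shape. We show that each $U_t$ carries at least an exponentially small fraction, in terms of $d$, of the $L^2$ mass of some polynomial of degree about $kd$. These polynomials lie in a space of dimension at most $(ek)^d$, which limits the number of neighborhoods.

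The use of H\"ormander's estimate with a logarithmic pole, followed by a passage to Cartesian powers, comes from the proofs of the Bourgain--Milman inequality by Nazarov \cite{N12} and B{\l}ocki \cite{B14a}. Our Lemma~\ref{concentrate} is a polynomial variant of known comparisons between the Bergman kernel of a domain and the sublevel sets of its Green function (cf.\ \cite{BL16,B14a}). Counting concentrated functions by a trace goes back to Landau \cite{L67}. For convex bodies, Dai and Prymak \cite{DP24} bound a separated set by the dimension of a polynomial space, using rapidly decreasing polynomials. The point here is that very weak concentration is enough, and that it holds with no geometric assumption.

\section{Proof of Theorems~\ref{main} and \ref{constrained}}\label{sec3}

We begin with an observation which will be used several times.

\begin{remark}\label{perturb}
Let $a_1,\dots,a_M$ be an $\epsilon$-packing. As the separation in (\ref{packing}) is strict, there is $\kappa\in(0,1)$ such that $\kappa a_1',\dots,\kappa a_M'$ is an $\epsilon$-packing whenever each $a_t'$ is close enough to $a_t$. Multiplying a polynomial map by $\kappa$ changes neither its degree nor its rank. In particular, (\ref{new}) implies the same bound for the closure of $F(\R^s)$.
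\end{remark}

All integrals over subsets of $\CC^d$ are taken with respect to Lebesgue measure. Let us recall H\"ormander's estimate.

\begin{lemma}[cf.\ \cite{H65,D82,B14b}]\label{hormander}
Let $\varphi\not\equiv-\infty$ be plurisubharmonic on $\CC^d$, and let $\psi$ be smooth and strictly plurisubharmonic on $\CC^d$. Let $\alpha=\sum_j\alpha_j\,d\bar z_j$ be a smooth form with compact support and $\dbar\alpha=0$. Suppose that $H\ge0$ is a bounded measurable function with $\int He^{-\varphi-\psi}<\infty$ and
\begin{equation}\label{levi}
\Big|\sum_j\overline{\alpha_j(z)}\,\xi_j\Big|^2\le H(z)\sum_{j,l}\frac{\partial^2\psi}{\partial z_j\partial\bar z_l}(z)\,\xi_j\bar\xi_l
\qquad\hbox{for all }z,\xi\in\CC^d.
\end{equation}
Then there is $v\in L^2_{\rm loc}(\CC^d)$ such that $\dbar v=\alpha$ and
$$
\int_{\CC^d}|v|^2e^{-\varphi-\psi}\le\int_{\CC^d}He^{-\varphi-\psi}.
$$
\end{lemma}

Let $\Pi$ be the space of complex polynomials on $\CC^d$ of degree at most $(k-1)(d+1)$. Since $(d+1)^d/d!=\prod_{j=1}^d(1+1/j)^j\le e^d$, we have
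\begin{equation}\label{dimPi}
\dim\Pi=\binom{k(d+1)-1}{d}\le\frac{k^d(d+1)^d}{d!}\le(ek)^d.
\end{equation}

\begin{lemma}\label{concentrate}
Let $0<\rho<\theta<1$. There is a constant $c_0$, depending only on $\rho$ and $\theta$, with the following property. Let $P:\CC^d\to\CC^N$ be a polynomial map of degree at most $k$ with $P(z^0)=0$. Assume that for each $j\le d$, some component of $P$ is a nonzero constant multiple of $z_j-z_j^0$. Put
$$
U=\{z:\|P(z)\|_C<\theta\},\qquad E=\{z:\|P(z)\|_C<1\}.
$$
Then there is a nonzero $f\in\Pi$ such that
\begin{equation}\label{conc}
\int_E|f|^2\le c_0\,(N+1)^4\rho^{-2d}\int_U|f|^2.
\end{equation}
\end{lemma}

\begin{proof}
By the assumption on the components, $U$ and $E$ are bounded open sets and the Jacobian matrix $P'(z)$ is injective for every $z$. The square integrable holomorphic functions on $U$ with value $1$ at $z^0$ form a nonempty closed affine subspace of $L^2(U)$. Let $g$ be its element of least norm. We shall cut $g$ off and correct the result to a polynomial.

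Fix a smooth function $\chi_0:\CC\to[0,1]$ which equals $1$ for $|w|\le\rho$ and has compact support in $|w|<\theta$. Let $L=\max|\partial\chi_0/\partial\bar w|$. The function $\chi=\prod_{i=1}^N\chi_0(P_i)$ has compact support in $U$, so $\chi g$ extends by zero to a smooth function on $\CC^d$. Let
$$
\alpha=\dbar(\chi g)=g\sum_{i=1}^N c_i\,\overline{dP_i},
$$
where the $c_i$ are functions with $|c_i|\le L$. The support $K$ of $\alpha$ is a compact subset of $U$ on which $\|P\|_C\ge\rho$. We take the weights
$$
\varphi=2d\log\|P\|_C,\qquad\psi=\log(1+|P|^2).
$$
The function $\varphi$ is plurisubharmonic, being a maximum of such functions. By the Cauchy--Schwarz inequality,
$$
\sum_{j,l}\frac{\partial^2\psi}{\partial z_j\partial\bar z_l}\xi_j\bar\xi_l
=\frac{|P'\xi|^2}{1+|P|^2}-\frac{|\langle P'\xi,P\rangle|^2}{(1+|P|^2)^2}
\ge\frac{|P'\xi|^2}{(1+|P|^2)^2},
$$
so $\psi$ is strictly plurisubharmonic. The left-hand side of (\ref{levi}) is at most $NL^2|g|^2|P'\xi|^2$ on $K$, and $1+|P|^2\le N+1$ on $E$. Thus (\ref{levi}) holds with $H=(N+1)^3L^2|g|^2$ on $K$ and $H=0$ elsewhere. As $e^{-\varphi-\psi}\le\rho^{-2d}$ on $K$, Lemma~\ref{hormander} gives $v$ with $\dbar v=\alpha$ and
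\begin{equation}\label{vest}
\int_{\CC^d}\frac{|v|^2}{\|P\|_C^{2d}\,(1+|P|^2)}\le(N+1)^3L^2\rho^{-2d}\int_U|g|^2.
\end{equation}
The function $f=\chi g-v$ satisfies $\dbar f=0$, so it is entire after a change on a null set. We draw three conclusions from (\ref{vest}).

First, near $z^0$ the function $v=g-f$ is holomorphic and $\|P(z)\|_C=O(|z-z^0|)$. Since $|z-z^0|^{-2d}$ is not integrable near $z^0$, we must have $v(z^0)=0$. Hence $f(z^0)=1$, and the choice of $g$ gives
\begin{equation}\label{minimal}
\int_U|g|^2\le\int_U|f|^2.
\end{equation}

Second, $f=-v$ outside $U$, and the denominator in (\ref{vest}) is $O(|z|^{2k(d+1)})$ at infinity. Therefore $\int|f|^2(1+|z|)^{-2k(d+1)}<\infty$. The homogeneous parts of $f$ are orthogonal on each sphere centered at the origin, so each of them satisfies the same condition. A nonzero part of degree $\nu$ does so only if $\nu+d<k(d+1)$, that is, $\nu\le(k-1)(d+1)$. Hence $f\in\Pi$.

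Third, the denominator in (\ref{vest}) is at most $N+1$ on $E$. It follows that
$$
\|f\|_{L^2(E)}\le\|g\|_{L^2(U)}+\|v\|_{L^2(E)}\le(1+L)(N+1)^2\rho^{-d}\|g\|_{L^2(U)}.
$$
Together with (\ref{minimal}), this gives (\ref{conc}) with $c_0=(1+L)^2$.
\end{proof}

We next prove a complex version of the main result. Packings in $\CC^N$ are defined by (\ref{packing}) as before.

\begin{theorem}\label{complex}
Let $F:\CC^s\to\CC^N$ be a polynomial map of degree at most $k$ and rank at most $d$, and let $\delta>0$. If $F(z^1),\dots,F(z^M)$ is a $\delta$-packing in the Chebyshev norm, then
\begin{equation}\label{cbound}
M\le\big(ek\,(1+4/\delta)^2\big)^d.
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $s=d\ge1$. We append to $F$ the components $\eta z_1,\dots,\eta z_d$, with $\eta>0$ so small that the $F(z^t)$ still form a $\delta$-packing. We again write $N$ for the number of components. Put $\theta=(1+4/\delta)^{-1}$, fix $\rho\in(0,\theta)$, and let
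$$
P^t=\frac{F-F(z^t)}{2+\delta/2},\qquad
U_t=\{\|P^t\|_C<\theta\}=\{z:\|F(z)-F(z^t)\|_C<\delta/2\}.
$$
The sets $U_t$ are nonempty, open, bounded and pairwise disjoint. On their union $W$ we have $\|F\|_C<1+\delta/2$, and hence $\|P^t\|_C<1$ for every $t$. By Lemma~\ref{concentrate}, there are $f_t\in\Pi$ with
$$
\int_W|f_t|^2=1,\qquad\int_{U_t}|f_t|^2\ge\gamma:=\frac{\rho^{2d}}{c_0(N+1)^4}.
$$
Let $\{h_i\}$ be an orthonormal basis of $\Pi$ in $L^2(W)$. By the Cauchy--Schwarz inequality, $|f_t|^2\le\sum_i|h_i|^2$ at every point. Consequently
$$
M\gamma\le\sum_t\int_{U_t}|f_t|^2\le\int_W\sum_i|h_i|^2=\dim\Pi,
$$
and (\ref{dimPi}) yields
\begin{equation}\label{beforepower}
M\le c_0\,(N+1)^4\,(ek/\rho^2)^d.
\end{equation}

We now remove $N$. Consider the Cartesian power $F\times\cdots\times F:\CC^{ld}\to\CC^{lN}$. It has degree at most $k$, its components include multiples of all $ld$ coordinates, and its image contains a $\delta$-packing of $M^l$ points. So (\ref{beforepower}) applies with the same $c_0$ and gives
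$$
M^l\le c_0\,(lN+1)^4\,(ek/\rho^2)^{ld}.
$$
Taking $l$th roots, letting $l\to\infty$ and then $\rho\to\theta$, we obtain (\ref{cbound}).

For general $s$, we may assume that the rank is exactly $d\ge1$, since a map of rank $0$ is constant and the bound increases with $d$. The Zariski closure $X$ of $F(\CC^s)$ is an irreducible variety of dimension $d$. Choose an affine subspace $\Lambda\subset\CC^s$ of dimension $d$ on which $F$ still has rank $d$. The Zariski closure of $F(\Lambda)$ also has dimension $d$, so it equals $X$. Hence $F(\Lambda)$ contains a nonempty Zariski open subset of $X$, and such a subset is dense in $X$ in the Euclidean topology (cf.\ \cite[Chapters 2 and 3]{M76}). Thus each $F(z^t)$ is a limit of points of $F(\Lambda)$. By Remark~\ref{perturb}, the image of $\kappa F|_\Lambda$ contains a $\delta$-packing of $M$ points for some $\kappa\in(0,1)$. The case $s=d$ now applies.
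\end{proof}

Theorem~\ref{complex} has the exponent $2d$ in $1/\delta$, which is right for complex parameters. For real parameters we shall use it only with $\delta=0.7$, after magnifying small distances by the Chebyshev polynomials $T_\nu(\cos x)=\cos\nu x$.

\begin{lemma}\label{cheb}
Let $0<\epsilon\le1$ and let $a,b\in[-1,1]$ with $|a-b|>\epsilon$. Then $|T_\nu(a)-T_\nu(b)|\ge1/\sqrt2$ for some integer $\nu$ with $1\le\nu\le4/\epsilon$.
\end{lemma}

\begin{proof}
Write $a=\cos x$ and $b=\cos y$. Since $|a-b|=2|\sin\frac{x+y}2\sin\frac{x-y}2|$, both sines exceed $\epsilon/2$ in modulus. Let $n=\lceil4/\epsilon\rceil$ and $w_\nu=(n-|\nu|)/n^2$ for $|\nu|<n$. These weights sum to $1$, and the normalized Fej\'er kernel
$$
\Phi(u)=\sum_{|\nu|<n}w_\nu\cos\nu u=\Big(\frac{\sin(nu/2)}{n\sin(u/2)}\Big)^2
$$
satisfies $\Phi\ge0$ and $\Phi(x\pm y)\le4/(n\epsilon)^2\le1/4$. Therefore
$$
\sum_{|\nu|<n}w_\nu(\cos\nu x-\cos\nu y)^2
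=1+\frac{\Phi(2x)+\Phi(2y)}2-\Phi(x+y)-\Phi(x-y)\ge\frac12.
$$
One of the squares on the left is thus at least $1/2$. Its index satisfies $1\le|\nu|\le n-1<4/\epsilon$.
\end{proof}

Let us now prove the main result.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $a_t=F(x^t)$, $1\le t\le M$, be an $\epsilon$-packing with $M\ge2$. By the Hahn--Banach theorem, for each pair $t<t'$ there is a linear functional $\ell_{tt'}$ on $\R^N$ such that $|\ell_{tt'}(a)|\le\|a\|$ for all $a$ and $\ell_{tt'}(a_t-a_{t'})>\epsilon$. Let $\widetilde F$ be the polynomial map with the components
$$
T_\nu\big(\ell_{tt'}(F(x))\big),\qquad t<t',\quad1\le\nu\le4/\epsilon.
$$
Its degree is at most $4k/\epsilon$. By the chain rule, the minors of order $d+1$ of its Jacobian matrix vanish on $\R^s$. They are polynomials, so they vanish on $\CC^s$, and $\widetilde F$ has rank at most $d$ as a complex map. All components of $\widetilde F(x^t)$ lie in $[-1,1]$. By Lemma~\ref{cheb}, the points $\widetilde F(x^t)$ form a $0.7$-packing in the Chebyshev norm. Theorem~\ref{complex} gives
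$$
M\le\Big(4e\Big(1+\frac4{0.7}\Big)^2\frac k\epsilon\Big)^d\le\Big(\frac{500\,k}\epsilon\Big)^d.
$$
\end{proof}

To handle constraints, we replace each point of a packing in $F(Z)$ by at least $(2/\epsilon)^s$ points of an unconstrained format. Passing from a real algebraic set to the critical points of a perturbed sum of squares is a familiar device; see, e.g., \cite{BL23}.

\begin{proof}[Proof of Theorem~\ref{constrained}]
Let $Y=F(Z)$, and let $a_t=F(x^t)$ with $x^t\in Z$, $1\le t\le M$, be an $\epsilon$-packing. We first choose a linear map $\pi:\R^N\to\R^d$ for which all the sets
$$
Y_t=\{a\in Y:\pi a=\pi a_t\}
$$
are finite. For $d=0$ there is nothing to choose. For $d\ge1$, the semialgebraic set
$$
\{(a,\pi):a\in Y\setminus\{a_t\},\ \pi(a-a_t)=0\}
$$
has dimension at most $d+(dN-d)=dN$. Its fiber over almost every $\pi\in\R^{d\times N}$ is therefore finite (cf.\ \cite{BCR98}), so almost every $\pi$ will do. Fix $\eta>0$ such that $a_t$ is the only point $a\in Y_t$ with $|a-a_t|\le\eta$, for every $t$.

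Let $q$ be the sum of the squares of the polynomials defining $Z$. For $\lambda>0$ and $(x,u)\in\R^s\times\R^d$, put
$$
\Psi_\lambda(x,u)=|x|^2+\lambda\big(q(x)+|\pi F(x)-u|^2\big),\qquad
G_\lambda(x,u)=\big(F(x),\nabla_x\Psi_\lambda(x,u)\big).
$$
Then $G_\lambda:\R^{s+d}\to\R^N\times\R^s$ is a polynomial map of degree at most $2k$. Let $\Gamma$ consist of $\lceil2/\epsilon\rceil$ equally spaced points from $-1$ to $1$. Their spacing exceeds $\epsilon$. Hence the points $(a_t,y)$ with $y\in\Gamma^s$ form an $\epsilon$-packing for the seminorm $\max\{\|a\|,\|y\|_C\}$.

We claim that the distance from each $(a_t,y)$ to the image of $G_\lambda$ tends to $0$ as $\lambda\to\infty$. The coercive function $x\mapsto\Psi_\lambda(x,\pi a_t)-y^\top x$ attains its minimum over the closed set $\{x:|F(x)-a_t|\le\eta\}$ at some point $x_\lambda$. Comparison with $x^t$ gives
$$
|x_\lambda|^2-y^\top x_\lambda+\lambda\big(q(x_\lambda)+|\pi F(x_\lambda)-\pi a_t|^2\big)\le|x^t|^2-y^\top x^t.
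$$
So $x_\lambda$ stays bounded, and the factor of $\lambda$ tends to $0$. Every limit point $x$ of $x_\lambda$ thus satisfies $x\in Z$, $F(x)\in Y_t$ and $|F(x)-a_t|\le\eta$. This shows that $F(x_\lambda)\to a_t$. For large $\lambda$ the constraint is then inactive at $x_\lambda$, so the gradient of the minimized function vanishes there. This means that $G_\lambda(x_\lambda,\pi a_t)=(F(x_\lambda),y)$, and the claim follows.

By Remark~\ref{perturb}, for some $\kappa\in(0,1)$ and large $\lambda$, the image of $\kappa G_\lambda$ contains an $\epsilon$-packing of $M\lceil2/\epsilon\rceil^s$ points. Theorem~\ref{main} gives
$$
M\Big(\frac2\epsilon\Big)^s\le\Big(\frac{1000\,k}\epsilon\Big)^{s+d},
$$
which is (\ref{new2}).
\end{proof}

Let us record two immediate consequences. In both, $F$ is as in Theorem~\ref{main}.

\begin{corollary}\label{doubling}
For every seminorm, the intersection of $F(\R^s)$ with any ball of radius $R$ can be covered by $(1000k)^d$ balls of radius $R/2$ with centers in $F(\R^s)$.
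\end{corollary}

\begin{proof}
If $a$ is the center of the ball, apply Theorem~\ref{main} to $(F-a)/R$ with $\epsilon=1/2$.
\end{proof}

\begin{corollary}\label{margin}
Let $0<\gamma\le1$. There are at most $(500k/\gamma)^d$ vectors $\sigma\in\{-1,1\}^N$ for which some $x\in\R^s$ satisfies $\gamma\le\sigma_iF_i(x)\le1$ for all $i$.
\end{corollary}

\begin{proof}
Choose one such $x$ for each $\sigma$. The points $F(x)$ form a $\gamma$-packing in the Chebyshev norm.
\end{proof}

Without a margin, Warren's bound on the number of sign vectors is $(4ekN/s)^s$ for $N\ge s$, and growth in $N$ occurs even for linear maps. Corollary~\ref{margin} says that a margin removes the dependence on the number of polynomials.

\section{Sharpness of the estimates}\label{sec4}

We now show that only the numerical constant in (\ref{new}) can be improved.

\begin{theorem}\label{lower}
For all $k,d\ge1$ and $0<\epsilon\le1$, there is a polynomial map $F$ on $\R^d$ of degree at most $k$ such that $\M(F(\R^d),\epsilon)\ge(k/\epsilon)^d$ in the Chebyshev norm.
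\end{theorem}

\begin{proof}
By taking Cartesian powers, it suffices to treat $d=1$. Let $n=\lceil k/2\rceil$, and let $L_1,\dots,L_n$ be the Lagrange polynomials of the nodes $1,\dots,n$. For $\eta>0$, the map
$$
F_\eta(x)=\big(2L_j(x)^2-1,\ \eta^{-1}(x-j)L_j(x)^2\big)_{j=1}^n
$$
has degree $2n-1\le k$. Let $\Gamma$ be as in the proof of Theorem~\ref{constrained}. For $1\le i\le n$ and $y\in\Gamma$, we have $L_j(i+\eta y)^2=O(\eta^2)$ when $j\ne i$. Hence
$$
F_\eta(i+\eta y)\longrightarrow(2\delta_{ij}-1,\ y\,\delta_{ij})_{j=1}^n\qquad\hbox{as }\eta\to0.
$$
These limits form an $\epsilon$-packing of $n\lceil2/\epsilon\rceil\ge k/\epsilon$ points. By Remark~\ref{perturb}, we can take $F=\kappa F_\eta$ with $\eta$ small.
\end{proof}

A factor exponential in $s$ is also necessary in (\ref{new2}). Indeed, let $Z=\{1,\dots,k\}^s$ and let $F$ have the components $2L_j(x_i)-1$, where the $L_j$ now belong to the nodes $1,\dots,k$. Then $d=0$, and $F(Z)$ is a $1$-packing of $k^s$ points.

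\begin{remark}
The slicing method of \cite{YC04,ZK} uses only the dimension $d$ of a set and a bound $K$ on the number of components of its generic affine sections. One might hope to deduce (\ref{new}) from a bound of the form $K(c/\epsilon)^d$ for all such sets. In the Chebyshev norm no such bound holds.

To see this, let $S$ be the union of the edges of $[-1,1]^N$, so that $d=1$. We recall the standard count of the edges cut by a hyperplane which misses the vertices (cf.\ \cite{O71}). Such a hyperplane defines a function $h:\{-1,1\}^N\to\{-1,1\}$ which is monotone in each variable. The fraction of the edges in direction $i$ which it cuts is $|2^{-N}\sum_xh(x)x_i|$. By Bessel's inequality, the squares of these fractions sum to at most $1$, so we may take $K=2^{N-1}\sqrt N$. On the other hand, the midpoints of the edges show that $\M(S,1/2)\ge N2^{N-1}=K\sqrt N$.
\end{remark}

\section{Applications}\label{sec5}

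In this section we apply Theorem~\ref{main} to the two problems considered in \cite{ALS}. In the first, the norm is chosen by the user. In the second, it is determined by the data.

\subsection{Application to matrix and tensor compression}

Suppose that an encoder and a decoder agree on a format $S$, a seminorm and an accuracy $\epsilon$. They can then agree on a finite codebook $\mathcal C\subset S$, and only an index into $\mathcal C$ has to be transmitted.

\begin{theorem}\label{code}
Let $S$ be the image of a real polynomial map of degree at most $k$ and rank at most $d$, and assume that $0\in S$. For every seminorm and every $0<\epsilon\le1$, there is $\mathcal C\subset S$ with
\begin{equation}\label{bits}
\log_2\#(\mathcal C)\le d\,\big(\log_2(k/\epsilon)+10\big)
\end{equation}
such that every $A$ with $\|A\|\le1$ satisfies
\begin{equation}\label{quasi}
\min_{B\in\mathcal C}\|A-B\|\le\inf_{B\in S}\|A-B\|+\epsilon.
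\end{equation}
\end{theorem}

\begin{proof}
Take a maximal $(\epsilon/2)$-packing in $S/2$ and multiply it by $2$ to obtain $\mathcal C$. Theorem~\ref{main} gives $\#(\mathcal C)\le(1000k/\epsilon)^d$, which implies (\ref{bits}). Every $B\in S$ with $\|B\|\le2$ is within $\epsilon$ of $\mathcal C$. Since $0\in S$ and $\|A\|\le1$, the infimum in (\ref{quasi}) is unchanged when it is restricted to such $B$.
\end{proof}

Table~\ref{formats} lists some cases. The seminorm may be an entrywise $\ell_p$ norm with arbitrary weights, any operator norm, or the Chebyshev norm on an arbitrary set of observed entries. In particular, missing values never raise the bound (\ref{bits}), although they can force the completed matrix to be arbitrarily large. The tensor networks may contain loops, and no canonical form is needed. Formats with additional equations are treated in the same way by Theorem~\ref{constrained}.

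\begin{table}[ht]
\centering
\caption{Bits per degree of freedom which suffice for (\ref{quasi}) in every seminorm. The matrices have size $m\times n$, and the tensors have order $p$ and size $n\times\cdots\times n$.\label{formats}}
\vspace{3mm}
\begin{tabular}{l|c|c|c}
\toprule
format & $k$ & $d$ & bits divided by $d$\\ \midrule
matrices of rank $r$ & $2$ & $r(m+n-r)$ & $\log_2(1/\epsilon)+11$\\
sums of $r$ rank one tensors & $p$ & $r(pn-p+1)$ & $\log_2(p/\epsilon)+10$\\
networks with $p$ cores & $p$ & number of core entries & $\log_2(p/\epsilon)+10$\\
\bottomrule
\end{tabular}
\end{table}

For matrices, the bound has the right order in each individual norm. The matrices of rank at most $r$ contain a linear subspace of dimension $r\max\{m,n\}\ge d/2$. A comparison of volumes in this subspace shows that, for $\epsilon\le1/4$, any codebook satisfying (\ref{quasi}) has $\log_2\#(\mathcal C)\ge\frac d2\log_2\frac1{2\epsilon}$. So the number of entries in a cross, times $\log_2(1/\epsilon)$, is the cost of rank $r$ in every norm, up to an absolute factor. Theorem~\ref{code} is an existence result, however. It does not provide an efficient encoder or decoder.

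\subsection{Application to least squares approximation}

Next we consider $\min_{\bf c}\|A{\bf c}-{\bf b}\|_2$ for a matrix $A=[\phi_j(x^i)]$ of size $m\times n$ and full column rank. The data locations $x^1,\dots,x^m\in\R^s$ are arbitrary, and $F=(\phi_1,\dots,\phi_n)$ is a polynomial map of degree at most $k$ and rank at most $d$. We define a norm on row vectors by
$$
\|a\|_A=\max\{a\,{\bf c}:\ \|A{\bf c}\|_C\le1\}.
$$
It is evaluated by a linear program, and the distance it induces on the data locations is a relative of Dubiner's metric \cite{D95}. Pivotal rows can be selected greedily in this norm.

\begin{algorithm}[H]
\caption{Greedy Selection of Pivotal Rows\label{greedy}}
\begin{algorithmic}[1]
\REQUIRE $m\times n$ matrix $A$ of rank $n$, tolerance $0<\epsilon<1$
\ENSURE index set $I$ and map $\tau:\{1,\dots,m\}\to I$
\STATE{Let $I=\emptyset$.}
\FOR{$i=1:m$}
\IF{$\|A_{i,:}-A_{j,:}\|_A\le\epsilon$ for some $j\in I$}
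\STATE{Set $\tau(i)=j$.}
\ELSE
\STATE{Add $i$ to $I$ and set $\tau(i)=i$.}
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{lsq}
Algorithm~\ref{greedy} returns $I$ with $\#(I)\le(500k/\epsilon)^d$, and
\begin{equation}\label{osc}
|(A{\bf c})_i-(A{\bf c})_{\tau(i)}|\le\epsilon\,\|A{\bf c}\|_C\qquad\hbox{for all $i$ and all ${\bf c}\in\R^n$.}
\end{equation}
Moreover, let ${\bf c}_b$ be the least squares solution for a right-hand side ${\bf b}$, with residual ${\bf e}=A{\bf c}_b-{\bf b}$. If $\hat{\bf c}$ minimizes $\|A_{I,:}{\bf c}-{\bf b}_I\|_C$, then
\begin{equation}\label{resid}
\|A\hat{\bf c}-{\bf b}\|_C\le\|{\bf e}\|_C+\frac2{1-\epsilon}\|{\bf e}_I\|_C.
\end{equation}
\end{theorem}

\begin{proof}
Every row of $A$ lies in $F(\R^s)$ and has $\|A_{i,:}\|_A\le1$. The selected rows therefore form an $\epsilon$-packing, and Theorem~\ref{main} bounds their number. Inequality (\ref{osc}) restates $\|A_{i,:}-A_{\tau(i),:}\|_A\le\epsilon$. It implies
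\begin{equation}\label{norming}
(1-\epsilon)\|A{\bf c}\|_C\le\|A_{I,:}{\bf c}\|_C.
\end{equation}
By the choice of $\hat{\bf c}$, we have $\|A_{I,:}(\hat{\bf c}-{\bf c}_b)\|_C\le2\|{\bf e}_I\|_C$. Applying (\ref{norming}) to $\hat{\bf c}-{\bf c}_b$ gives (\ref{resid}).
\end{proof}

With the $n$ rows of a dominant submatrix, the corresponding estimate in \cite{ALS} contains $\|{\bf e}_I\|_1$, which can be $n$ times $\|{\bf e}_I\|_C$. Estimate (\ref{resid}) avoids this factor at the cost of more rows. Sets with property (\ref{norming}) are known as norming sets or polynomial meshes; see \cite{BBCL12,DP24,PV26}.

Property (\ref{osc}) is stronger, since it replaces each row by a single pivotal row which does not depend on ${\bf c}$. Let $\widetilde A$ have the rows $A_{\tau(i),:}$, and let $\|{\bf v}\|_w^2=\sum_iw_iv_i^2$ for positive weights with sum $1$. By (\ref{osc}),
$$
\big|\,\|A{\bf c}-{\bf b}\|_w-\|\widetilde A{\bf c}-{\bf b}\|_w\big|\le\epsilon\,\|A{\bf c}\|_C.
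$$
The least squares problem for $\widetilde A$ reduces to one with $\#(I)$ rows, by taking the weighted average of ${\bf b}$ over each set $\tau^{-1}(j)$. The same reduction serves all weights and all right-hand sides.

\section{Conclusion and future research}

We have shown that a polynomial format of degree $k$ with $d$ degrees of freedom obeys the covering bound $(500k/\epsilon)^d$ in every norm, and that this bound is sharp up to the constant. Counting parameters is therefore a valid way to bound the storage of incomplete matrices and tensor networks, even when their parameters cannot be normalized.

Several questions remain. The first is for which formats and norms the rate (\ref{bits}) is attained by an encoder and a decoder running in polynomial time. The second is the best constant in (\ref{new}), which lies between $1$ and $500$. The third concerns varieties given without a short description. Theorem~\ref{constrained} depends on the number of variables in the defining equations, and we do not know whether every real variety whose complexification has dimension $d$ and degree $D$ satisfies $\M\le D^{c}(c/\epsilon)^d$ in every norm, with an absolute constant $c$.

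\begin{thebibliography}{99}

\bibitem{ALS} K. Allen, M.-J. Lai, and Z. Shen, Maximal volume matrix cross approximation for image compression and least squares solution, arXiv:2309.17403, 2023.

\bibitem{AK17} N. Alon and B. Klartag, Optimal compression of approximate inner products and dimension reduction, Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017; arXiv:1610.00239.

\bibitem{BL23} S. Basu and A. Lerario, Hausdorff approximations and volume of tubes of singular algebraic sets, Math. Ann. 387 (2023).

\bibitem{BL16} B. Berndtsson and L. Lempert, A proof of the Ohsawa--Takegoshi theorem with sharp estimates, J. Math. Soc. Japan 68 (2016).

\bibitem{B14a} Z. B{\l}ocki, A lower bound for the Bergman kernel and the Bourgain--Milman inequality, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{B14b} Z. B{\l}ocki, Cauchy--Riemann meet Monge--Amp\`ere, Bull. Math. Sci. 4 (2014).

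\bibitem{BBCL12} T. Bloom, L. Bos, J.-P. Calvi, and N. Levenberg, Polynomial interpolation and approximation in $\CC^d$, Ann. Polon. Math. 106 (2012).

\bibitem{BCR98} J. Bochnak, M. Coste, and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{CP11} E. J. Cand\`es and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, IEEE Trans. Inform. Theory 57 (2011).

\bibitem{DP24} F. Dai and A. Prymak, Optimal polynomial meshes exist on any multivariate convex domain, Found. Comput. Math. 24 (2024); arXiv:2205.14111.

\bibitem{D82} J.-P. Demailly, Estimations $L^2$ pour l'op\'erateur $\dbar$ d'un fibr\'e vectoriel holomorphe semi-positif au-dessus d'une vari\'et\'e k\"ahl\'erienne compl\`ete, Ann. Sci. \'Ecole Norm. Sup. 15 (1982).

\bibitem{dSL08} V. de Silva and L.-H. Lim, Tensor rank and the ill-posedness of the best low-rank approximation problem, SIAM J. Matrix Anal. Appl. 30 (2008).

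\bibitem{D95} M. Dubiner, The theory of multi-dimensional polynomial approximation, J. Anal. Math. 67 (1995).

\bibitem{GT01} S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math. 280 (2001).

\bibitem{H65} L. H\"ormander, $L^2$ estimates and existence theorems for the $\dbar$ operator, Acta Math. 113 (1965).

\bibitem{L67} H. J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967).

\bibitem{MN22} B. Michel and A. Nouy, Learning with tree tensor networks: complexity estimates and model selection, Bernoulli 28 (2022); arXiv:2007.01165.

\bibitem{M76} D. Mumford, Algebraic Geometry I: Complex Projective Varieties, Springer, 1976.

\bibitem{N12} F. Nazarov, The H\"ormander proof of the Bourgain--Milman theorem, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2050, Springer, 2012.

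\bibitem{O71} P. E. O'Neil, Hyperplane cuts of an $n$-cube, Discrete Math. 1 (1971).

\bibitem{PV26} D. Pinasco and M. V. Venuti, Optimal polynomial meshes beyond geometric boundary regularity via Green sublevels, arXiv:2608.27618, 2026.

\bibitem{S98} S. J. Szarek, Metric entropy of homogeneous spaces, Banach Center Publ. 43 (1998).

\bibitem{W68} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968).

\bibitem{YC04} Y. Yomdin and G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.

\bibitem{ZK} Y. Zhang and J. Kileel, Covering number of real algebraic varieties and beyond: improved bounds and applications, arXiv:2311.05116, 2023.

\end{thebibliography}

\end{document}
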